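# Linear Speedup without Shared Data: Near-Tight Complexity of Distributed Finite Sums with Intermittent Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $M$ machines each store $N$ smooth convex functions and communicate once every $B$ gradient evaluations. Yun, Rajput and Sra showed that minibatch and local Random Reshuffling gain only a factor $\sqrt M$ from parallelism in this model. They recovered a factor $M$ when the machines hold nearly the same components and synchronize their permutations. We determine what is possible for **all algorithms**. For strongly convex objectives, we give a five-term formula for the minimax number of communication rounds. It covers every $M\ge2$, every $B\le N$, and every level of objective-wise and component-wise Hessian heterogeneity. The bounds are dimension-free and match up to logarithms and a factor $M^\gamma$, for any fixed $\gamma>0$. The formula shows that **shared components are unnecessary** for an almost linear speedup: equal local objectives suffice, even if every machine decomposes its objective differently. It also gives the synchronization interval and the heterogeneity at which every algorithm loses this speedup.

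## 1 Introduction

How much faster can $M$ machines minimize a finite sum than one machine can? The answer should depend on how often the machines communicate and on how similar their data are.

For a stochastic gradient oracle with bounded variance, Woodworth et al. (2021) settled the homogeneous case. Up to logarithms, nothing beats the better of an accelerated minibatch method and an accelerated single-machine method. That model does not allow a machine to revisit its data.

Yun et al. (2022) studied the finite-sum model, where each machine makes many passes over $N$ stored components. For constant step-size shuffling methods they found three phenomena.

1. Independent shuffling gives a speedup of only $\sqrt M$.
2. Local updates with synchronization interval $B=\Theta(N)$ give no speedup.
3. *Synchronized shuffling* gives a speedup of $M$, provided that the $i$-th components of all machines nearly coincide. With local updates, their guarantee also requires $B\lesssim N/M^2$.

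These results leave open which limitations belong to the algorithms and which belong to the problem. The third is the most delicate. With shared components, the machines can split one pass into $M$ disjoint pieces. If they only share their *objective*, pieces taken from different machines do not add up to a full gradient. Standard variance reduction then sees $MN$ unrelated components and again gives a speedup of $\sqrt M$.

### 1.1 Our contributions

We characterize the minimax complexity of this model for convex components and a strongly convex objective.

- In Section 3, we give an algorithm whose round complexity is a sum of five explicit terms, up to logarithms and $M^\gamma$ (Theorem 1). It needs no quadratic structure, Hessian continuity, or bound on the dimension.
- In Section 4, we show that each term is necessary for every randomized first-order algorithm (Theorem 2).
- In Section 5, we deduce the optimal parallel speedup (Corollary 3). The thresholds $B\approx N/M^2$ and $B\approx N$ apply to all algorithms. Component-wise homogeneity is unnecessary: with equal local objectives, we improve the speedup from $\sqrt M$ to $M^{1-\gamma}$, up to logarithms.

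Appendix A compares these results with earlier work and credits the techniques we use.

## 2 Problem setup

**Notation.** We write $[n]=\{1,\dots,n\}$. The Bregman divergence of a differentiable function $h$ is
$$D_h(u,a)=h(u)-h(a)-\langle\nabla h(a),u-a\rangle .$$
The letters $c,C$ denote positive universal constants, whose values may change between uses.

**Optimization task.** Machine $m\in[M]$ stores $f^m_1,\dots,f^m_N:\mathbb R^d\to\mathbb R$. Define
$$F^m=\frac1N\sum_i f_i^m,\qquad \bar f_i=\frac1M\sum_m f_i^m,\qquad F=\frac1M\sum_mF^m .$$
The goal is to minimize $F$. Its minimum is denoted by $F^*$.

**Algorithms.** In one round, each machine $m$ makes up to $B$ sequential queries $(i,x)$ and receives $f_i^m(x)$ and $\nabla f_i^m(x)$. A query may be any measurable function of the starting point, a shared random seed, all replies from earlier rounds, and that machine's earlier replies in the current round. The output may depend on all replies. The problem parameters below are known to the algorithm.

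**Assumption 1 (Basic conditions).** We have $M\ge2$ and $1\le B\le N$. Each $f_i^m$ is convex and $L$-smooth, and $F$ is $\mu$-strongly convex. We set $\kappa=L/\mu$.

Like Yun et al. (2022), we distinguish two kinds of heterogeneity. We measure both through curvature, since variance reduction cancels constant gradient offsets.

**Assumption 2 (Objective-wise heterogeneity).** For every $m$, the map $\nabla(F^m-F)$ is $\tau$-Lipschitz.

**Assumption 3 (Component-wise heterogeneity).** For every $m$ and $i$, the map $\nabla(f_i^m-\bar f_i)$ is $\lambda$-Lipschitz.

Assumption 3 always holds with $\lambda=L$, and it implies Assumption 2 with $\tau=\lambda$. We therefore take $0\le\tau\le\lambda\le L$. Shared data give $\lambda=0$. Equal local objectives with unrelated components give $\tau=0$ and $\lambda=L$.

**Definition 1 (Minimax round complexity).** Let $R^*$ be the least $R$ such that, in every dimension, some $R$-round algorithm guarantees
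$$\mathbb E F(\hat x)-F^*\le\tfrac12\big(F(x_0)-F^*\big)$$
for every starting point $x_0$ and every instance satisfying Assumptions 1–3.

Restarting gives relative accuracy $\epsilon$ in $R^*\lceil\log_2(1/\epsilon)\rceil$ rounds. Our bounds are stated in terms of $\bar\tau=\min\{\tau,\lambda/N\}$ and
$$\boxed{\ \Lambda=\frac NB+\frac{\sqrt{\kappa N}}{MB}+\sqrt{\frac\kappa B}+\sqrt{\frac\tau\mu}+\frac NB\sqrt{\frac{\bar\tau}{M\mu}}\ }\tag{1}$$

## 3 Upper bound

**Theorem 1 (Upper bound).** For every $\gamma>0$ there is a constant $c_\gamma$ such that, under Assumptions 1–3,
$$R^*\le c_\gamma\,M^\gamma\log^{c_\gamma}(2MN\kappa)\cdot\Lambda .$$

*Proof sketch.* Appendix B contains the full proof. Consider $\tau=0$. Every component is one of $N$ convex summands of $NF$, so $D_{f_i^m}\le ND_F$, although there are $MN$ components in total. Lemma 5 shows that about $N$ random components then suffice to estimate a gradient difference of $F$, if the error is measured against a level set of $F$. Each machine supplies only about $N/M$ of these samples, which is the workload under synchronized shuffling.

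These errors can be large in Euclidean norm, and a long accelerated run could accumulate them. We therefore nest $O(1/\gamma)$ short accelerated proximal loops. The outermost levels use full passes, the middle levels use Lemma 5, and the innermost level uses local steps. ∎

### 3.1 Discussion of Theorem 1

**What do the five terms mean?** The first is the cost of one local pass. The second is the work needed for $N$ components, divided perfectly among $M$ machines. The third and fourth limit what local steps can do between two communications. The fifth is the cost of finding curvature that only one machine stores.

**Comparison with variance reduction.** Take $\tau=0$, $\lambda=L$, $B=1$ and $M\le\sqrt N$. Minibatch Katyusha (Allen-Zhu, 2018), applied to all $MN$ components, needs about $N+\sqrt{\kappa N/M}$ rounds. Formula (1) gives $N+\sqrt{\kappa N}/M$.

**Can local steps beat both baselines?** Yes. Take $\tau=0$, $B=N/M^2$ and $\kappa\ge NM^2$, so that $\Lambda\asymp\sqrt{\kappa/B}$. This is a factor $\sqrt B$ below the $\sqrt\kappa$ rounds of an accelerated minibatch method with exact gradients. It is also a factor $M$ below the $\sqrt{\kappa N}/B$ rounds of an optimal single-machine method.

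## 4 Matching lower bounds

**Theorem 2 (Lower bound).** For all parameters allowed in Section 2,
$$R^*\ge\frac{c\,\Lambda}{\log(2\kappa)\log(2M)} .$$

*Proof sketch.* Appendix C contains the full proof. The term $N/B$ comes from linear perturbations that cancel only over a complete local pass. The other four terms come from one hidden chain whose links are assigned to components in four different ways. ∎

Theorem 2 covers every choice of step-sizes, momentum, data order, coordination, and message size.

**Remark 1 (Bounded gradient deviations).** The chain instances have uniformly bounded gradient deviations. Replacing each $f(x)$ by $s^2f(x/s)$ multiplies these deviations by $s$ and preserves Assumptions 1–3. The chain bounds therefore persist under the deviation assumptions of Yun et al. (2022), with any positive deviation bounds.

## 5 When is linear speedup possible?

One machine with $N$ components needs about $T_1=N+\sqrt{\kappa N}$ queries (Woodworth and Srebro, 2016; Allen-Zhu, 2018). With $M$ machines, the optimal number of sequential queries is $BR^*$. We consider $\kappa\ge NM^2$, so that the unavoidable local pass takes no longer than $T_1/M$.

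**Corollary 3 (Optimal speedup).** Let $\kappa\ge NM^2$. Up to the factors in Theorems 1 and 2, the speedup $T_1/(BR^*)$ equals
$$\min\left\{M,\ \sqrt{\frac NB},\ \frac1B\sqrt{\frac{LN}{\tau}},\ \sqrt{\frac{ML}{\min\{\lambda,N\tau\}}}\right\},\tag{2}$$
where division by zero gives $+\infty$. Expression (2) is of order $M$ if and only if
$$B\lesssim\frac N{M^2},\qquad \tau\lesssim\frac{LN}{M^2B^2},\qquad\text{and}\qquad\Big(\lambda\lesssim\frac LM\ \text{ or }\ \tau\lesssim\frac L{MN}\Big).$$

*Proof.* Here $T_1\asymp\sqrt{\kappa N}$, and the first term of (1) is at most the second. Divide $\sqrt{\kappa N}/B$ by each of the last four terms. ∎

**The synchronization thresholds are intrinsic.** Even with identical data, the speedup is at most about $\sqrt{N/B}$. It starts to deteriorate at $B\approx N/M^2$ and disappears at $B\approx N$. These are the two scales that Yun et al. (2022) found for local Random Reshuffling.

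**Either kind of homogeneity is enough.** The last condition can be met by similar components or by similar objectives. With unrelated components and frequent communication, the optimal speedup falls from $M$ at $\tau\approx L/(MN)$ to $\sqrt M$ at $\tau\approx L/N$.

## 6 Conclusion

We determined the round complexity of distributed convex finite sums under both objective-wise and component-wise heterogeneity, up to logarithms and $M^\gamma$. Machines with the same objective can almost divide the work evenly without having any component in common.

Three questions remain. We do not know whether $M^\gamma$ can always be removed. Our algorithm samples with replacement and has large constants, so a simple shuffling method with the same guarantee would be valuable. Finally, our upper bound uses convexity of the components and does not cover the Polyak–Łojasiewicz class of Yun et al. (2022).

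## A Comparisons with existing results

**Shuffling bounds.** Theorem 7 of Yun et al. (2022) bounds the error of local Random Reshuffling with synchronized shuffling after $T$ local steps. Omitting $L$, $\mu$, logarithms, and the initial gap, the bound is
$$T^{-2}\big(\nu^2N/M^2+\nu^2B+\lambda_0^2B^2+\lambda_0^2N^2/M\big),$$
where $\nu$ and $\lambda_0$ bound the intra-machine and component-wise gradient deviations. Formula (1) gives
$$\mu(B\Lambda)^2\asymp\mu N^2+LN/M^2+LB+\tau B^2+\bar\tau N^2/M .$$
The same four combinations of $M,N,B$ appear. The function classes and algorithm classes differ, and neither result implies the other.

**Communication bounds.** Several terms of (1) have precedents.

- Arjevani and Shamir (2015) identified $\sqrt{\tau/\mu}$. Kovalev et al. (2022) attained it using full local gradients.
- The term $\sqrt{\kappa N}/(MB)$ corresponds to the total query bound of Woodworth and Srebro (2016). So does the last term when $\bar\tau=L/N$.
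- Lee et al. (2015) and Novoselov et al. (2026) show that local work can divide the effective smoothness by the number of local samples or steps.

Novoselov et al. give the closest minimax result we know. They treat interpolating samples drawn from a pool that every machine can query. In our model the components are private and need not have a common minimizer. The main new point is that all five terms are attainable together, including when $\bar\tau\ll L/N$ and the components are unrelated.

**Techniques.** Exploiting bounded relative curvature is the idea behind the statistical condition number (Jain et al., 2018) and leverage score sampling (Agarwal et al., 2017). Those works and Chen et al. (2026) concern least squares or linear prediction losses.

We use accelerated proximal steps (Güler, 1992; Lin et al., 2015), recursive gradient estimates (Nguyen et al., 2017), and nesting in the spirit of recursive preconditioning (Spielman and Teng, 2014). The innermost level is related to minibatch-prox (Wang et al., 2017). Controlling martingale increments by a convex potential, as in Lemma 5, goes back to Pisier (1975). The lower bounds use the randomly rotated chains of Woodworth and Srebro (2016) and Woodworth et al. (2021).

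## B Proof of the upper bound (Theorem 1)

### B.1 Proof outline and basic tools

We solve regularized versions of $F$ at several levels of strong convexity. The proof has three main steps.

1. Improve the accuracy of a solver at a fixed level (B.2).
2. Turn an accurate solver at one level into a solver at a lower level (B.3).
3. Build a solver at the highest level from local steps (B.4).

We count rounds in B.5 and prove the concentration lemma in B.6.

**Subproblems.** At *level* $\sigma\ge\mu$, let $H=F+\frac{\sigma-\mu}2\|\cdot\|^2$ and $D=D_H$. The function $H$ is $\sigma$-strongly convex and $(L+\sigma)$-smooth. A pair of vectors $(a,g)$ defines the problem
$$P(x)=P_{a,g}(x)=\langle g,x-a\rangle+D(x,a).$$
Thus $P(a)=0$ and $\nabla P(a)=g$. We write $p$ for its minimizer, $P^*$ for its minimum, $\operatorname{gap}_P=P-P^*$, and $G=\operatorname{gap}_P(a)$.

For $\Delta>0$, define the norm
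$$\|v\|_{a,\Delta}=\sup_u\frac{|\langle v,u-a\rangle|}{\Delta+D(u,a)} .$$
Call $(a,g)$ *$\Delta$-admissible* if $\|g\|_{a,\Delta}\le1/4$. We often use the three-point identity
$$\langle\nabla h(b)-\nabla h(a),u-a\rangle=D_h(u,a)+D_h(a,b)-D_h(u,b).\tag{3}$$

**Lemma 4.**

(a) We have $\|v\|/\sqrt{2(L+\sigma)\Delta}\le\|v\|_{a,\Delta}\le\|v\|/\sqrt{2\sigma\Delta}$.

(b) If $(a,g)$ is $\Delta$-admissible, then $G\le\Delta/4$ and $\Delta+D(u,a)\le\frac43(\Delta+P(u))$ for all $u$.

(c) If $\|\nabla H(b)-\nabla H(a)\|_{a,\Delta}\le1/2$, then for all $u,v$,
$$D(b,a)+2D(a,b)\le\Delta,\qquad D(u,b)\le\Delta+\tfrac32D(u,a),\qquad\|v\|_{b,\Delta/2}\le8\|v\|_{a,\Delta}.$$

*Proof.* For (a), use $\frac\sigma2\|u-a\|^2\le D(u,a)\le\frac{L+\sigma}2\|u-a\|^2$ and optimize over $u$. Part (b) follows from $P(u)\ge(3D(u,a)-\Delta)/4$.

For (c), identity (3) gives
$$|D(u,a)+D(a,b)-D(u,b)|\le\tfrac12(\Delta+D(u,a)).$$
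Taking $u=b$ proves the first claim. A general $u$ then gives the second claim, as well as $D(u,a)\le\Delta+2D(u,b)$. Hence
$$|\langle v,u-b\rangle|\le\|v\|_{a,\Delta}\big(2\Delta+D(u,a)+D(b,a)\big)\le\|v\|_{a,\Delta}\big(4\Delta+2D(u,b)\big),$$
which implies the third claim. ∎

**Gradient transport.** Given $(a,g)$ and a point $b$, draw $h_1,\dots,h_n$ independently and uniformly from all $MN$ components. An *$n$-sample transport* computes
$$g+(\sigma-\mu)(b-a)+\frac1n\sum_{j=1}^n\big(\nabla h_j(b)-\nabla h_j(a)\big)=\nabla P(b)+\zeta .$$
Its error $\zeta$ has mean zero. The pair $(b,\nabla P(b)+\zeta)$ defines the problem $P+\langle\zeta,\cdot\rangle$, up to an additive constant.

By a Chernoff bound on the machines' loads, a transport takes $O(n/(MB)+\log(M/\delta))$ rounds with probability at least $1-\delta$. An *exact transport* uses every component, has $\zeta=0$, and takes $O(N/B)$ rounds.

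Every component $h$ satisfies $\|\nabla h(x)-\nabla h(y)\|^2\le2LD_h(x,y)$. Applying this with $y=p$ and using $D_F(\cdot,p)\le\operatorname{gap}_P$, we get
$$\mathbb E\|\zeta\|^2\le\frac{4L}n\big(\operatorname{gap}_P(a)+\operatorname{gap}_P(b)\big).\tag{4}$$

For $h=f_i^m$, convexity of the components and Assumptions 2 and 3 give
$$D_h(u,a)\le ND_{F^m}(u,a)\le ND_F(u,a)+\tfrac{N\tau}2\|u-a\|^2,$$
$$D_h(u,a)\le D_{\bar f_i}(u,a)+\tfrac\lambda2\|u-a\|^2\le ND_F(u,a)+\tfrac\lambda2\|u-a\|^2.$$
Consequently, for a uniformly random component $h$,
$$D_h\le\rho D,\qquad\mathbb ED_h\le D,\qquad\text{where }\rho=N(1+\bar\tau/\sigma).\tag{5}$$

**Lemma 5 (Concentration of gradient differences).** Let $\eta,\delta\in(0,1/2]$, and suppose $\|\nabla H(b)-\nabla H(a)\|_{a,\Delta}\le1/2$. If
$$n\ge\frac{C\rho}{\eta^2}\log\frac{L+\sigma}{\sigma\eta\delta},$$
then the transport error satisfies $\|\zeta\|_{a,\Delta}\le\eta$ with probability at least $1-\delta$.

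We also use a standard consequence of Bousquet's (2002) inequality. Let $Z=\sup_f|\sum_{j\le n}f(X_j)|$ for i.i.d. $X_j$. Suppose that the class of functions is separable and that each $f(X_1)$ has mean zero, variance at most $v_0$, and absolute value at most $b_0$. Then, with probability at least $1-\delta$,
$$Z\le2\,\mathbb EZ+C\Big(\sqrt{nv_0\log(1/\delta)}+b_0\log(1/\delta)\Big).\tag{6}$$

**Solvers.** An *$\varepsilon$-solver at level $\sigma$* maps a $\Delta$-admissible pair $(a,g)$ to a point $x$ with $\|\nabla P(x)\|_{a,\Delta}\le\varepsilon$. A *rough solver* is a $\frac1{64}$-solver. Our solvers never need to know $\Delta$.

Each use of Lemma 5, of the load bound, or of Lemma 10 below may fail with conditional probability at most $\delta$. Solver guarantees hold when no such failure occurs. We take a union bound in B.5.

### B.2 Improving the accuracy at one level

**Lemma 6.** Let $\varepsilon\in(0,1/4]$ and $S=\lceil\log_2\frac{L+\sigma}{\sigma\varepsilon^2}\rceil$. An $\varepsilon$-solver at level $\sigma$ can be built from $S$ calls to a rough solver at that level and $S$ transports. The transports may be exact, or sampled as in Lemma 5 with $\eta=\varepsilon/(64S)$.

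*Proof.* Start from $(a_0,g_0)=(a,g)$. Write $P_s=P_{a_s,g_s}$ and $\Delta_s=2^{-s}\Delta$. Apply the rough solver to $(a_s,g_s)$ to obtain $a_{s+1}$. Then transport to obtain $g_{s+1}=\nabla P_s(a_{s+1})+\zeta_s$. The output is $a_S$.

*Every pair is admissible.* Suppose $(a_s,g_s)$ is $\Delta_s$-admissible. The vector
$$\nabla H(a_{s+1})-\nabla H(a_s)=\nabla P_s(a_{s+1})-g_s$$
has $\|\cdot\|_{a_s,\Delta_s}$-norm at most $1/2$. Lemma 5 gives $\|\zeta_s\|_{a_s,\Delta_s}\le\eta$, so $\|g_{s+1}\|_{a_s,\Delta_s}\le1/32$. By Lemma 4(c), the next pair is $\Delta_{s+1}$-admissible.

*The errors are small in the original norm.* Let $e_s=\sum_{t<s}\zeta_t$. We claim that $\|e_s\|_{a,\Delta}\le6s\eta$ for $s\le S$. If this holds at $s$, then $\|g+e_s\|_{a,\Delta}\le1/2$, and so
$$-\tfrac12\Delta\le P_{a,g+e_s}(u)\le\tfrac12\Delta+\tfrac32D(u,a).$$
The function $P_s$ differs from $P_{a,g+e_s}$ by a constant and vanishes at $a_s$. Hence $P_s(u)\le\Delta+\frac32D(u,a)$. Lemma 4(b) gives
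$$\Delta_s+D(u,a_s)\le\tfrac83\Delta+2D(u,a).$$
Using this at both $u$ and $a$,
$$|\langle\zeta_s,u-a\rangle|\le|\langle\zeta_s,u-a_s\rangle|+|\langle\zeta_s,a-a_s\rangle|\le6\eta\big(\Delta+D(u,a)\big).$$
This proves the claim at $s+1$.

Finally, $\nabla P(a_S)=g_S-e_S$. We have $\|e_S\|_{a,\Delta}\le\varepsilon/4$. Lemma 4(a) gives
$$\|g_S\|_{a,\Delta}\le\tfrac14\,2^{-S/2}\sqrt{(L+\sigma)/\sigma}\le\varepsilon/4.\qquad∎$$

### B.3 Passing to a lower level

Let $P$ be a problem at level $\sigma$, and let $q\ge2$. Set $\sigma'=q\sigma$, $\omega=\sigma'-\sigma$ and $\theta=1/(2\sqrt q)$. Note that $\sigma/8\le\omega\theta^2\le\sigma/4$.

Starting from $x_0=z_0=a$, define
$$y_k=x_k+\theta(1-\theta)(z_k-x_k),\qquad\phi_k=P+\tfrac\omega2\|\cdot-y_k\|^2.$$
Choose an approximate minimizer $x_{k+1}$ of $\phi_k$, and set $z_{k+1}=x_k+(x_{k+1}-x_k)/\theta$. For the analysis, let
$$u_k=(1-\theta)x_k+\theta p,\qquad\Phi_k=\operatorname{gap}_P(x_k)+\tfrac{\omega\theta^2}2\|z_k-p\|^2 .$$

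**Lemma 7.** For any choice of the points $x_{k+1}$,
$$\Phi_{k+1}\le(1-\theta)\Phi_k+\Big[\phi_k(x_{k+1})+\tfrac\omega2\|u_k-x_{k+1}\|^2-\phi_k(u_k)\Big].\tag{7}$$
Moreover, $\Phi_0\le2G$, $\ \|y_k-p\|^2\le16\Phi_k/\sigma$, and $\operatorname{gap}_{\phi_k}(x_k)\le2\Phi_k$.

*Proof.* We have $u_k-y_k=\theta\big(p-(1-\theta)z_k-\theta x_k\big)$. Strong convexity of $P$ and convexity of the squared norm give
$$\phi_k(u_k)-P^*\le(1-\theta)\Phi_k+\tfrac\theta2\big(\omega\theta^2-\sigma(1-\theta)\big)\|x_k-p\|^2\le(1-\theta)\Phi_k .$$
Since $u_k-x_{k+1}=\theta(p-z_{k+1})$ and $P\le\phi_k$, we also have
$$\Phi_{k+1}\le\phi_k(x_{k+1})-P^*+\tfrac\omega2\|u_k-x_{k+1}\|^2 .$$
These two bounds give (7).

The bound on $\Phi_0$ follows from $\|a-p\|^2\le2G/\sigma$. The point $y_k$ is a convex combination of $x_k$ and $z_k$, and both have squared distance at most $16\Phi_k/\sigma$ from $p$. Lastly,
$$\operatorname{gap}_{\phi_k}(x_k)\le\operatorname{gap}_P(x_k)+\omega\theta^2\big(\|z_k-p\|^2+\|x_k-p\|^2\big)\le2\Phi_k.\qquad∎$$

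**Lemma 8.** Let $c_0=10^{-9}$ and $\varepsilon=c_0q^{-4}$. A rough solver at level $\sigma$ can be built from $O(\sqrt q\log q)$ calls to an $\varepsilon$-solver at level $q\sigma$, with no other queries.

*Proof.* Up to a constant, $\phi_k$ is the level-$\sigma'$ problem defined by the known pair $(a,g+\omega(a-y_k))$. Let $x_{k+1}$ be the solver's output on this pair. The divergence at level $\sigma'$ is
$$D'(u,a)=D(u,a)+\tfrac\omega2\|u-a\|^2\le qD(u,a).$$

We prove by induction that $\Phi_k\le\Delta/2$. This holds at $k=0$ because $G\le\Delta/4$. If it holds at $k$, then
$$\|a-y_k\|^2\le\big(\sqrt{1/2}+\sqrt8\big)^2\Delta/\sigma=\tfrac{25}2\Delta/\sigma .$$
Put $\Delta'=100q\Delta$. By Young's inequality,
$$4|\langle g+\omega(a-y_k),u-a\rangle|\le\Delta+D'(u,a)+8\omega\|a-y_k\|^2\le\Delta'+D'(u,a).$$
So the pair is $\Delta'$-admissible at level $\sigma'$.

The residual $r_k=\nabla\phi_k(x_{k+1})$ therefore satisfies, for all $u$,
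$$|\langle r_k,u-a\rangle|\le\varepsilon\big(\Delta'+D'(u,a)\big)\le100q\varepsilon\big(\Delta+D(u,a)\big).\tag{8}$$
Lemma 4(c) at level $\sigma'$ gives $D'(x_{k+1},a)\le\Delta'$. Also $P(u_k)\le P^*+\Phi_k\le\Delta/2$, so Lemma 4(b) gives $\Delta+D(u_k,a)\le2\Delta$. Hence
$$|\langle r_k,u_k-x_{k+1}\rangle|\le400q\varepsilon\Delta .$$
By strong convexity of $\phi_k$, this also bounds the bracket in (7). Thus
$$\Phi_{k+1}\le(1-\theta)\Phi_k+\theta\cdot800c_0q^{-5/2}\Delta ,$$
which completes the induction.

After $k=O(\sqrt q\log q)$ steps, both $\Phi_k$ and $\Phi_{k+1}$ are at most $1600c_0\Delta/q^2$. Then $\|y_k-x_{k+1}\|\le240q^{-1}\sqrt{c_0\Delta/\sigma}$. Since $\nabla P(x_{k+1})=r_k+\omega(y_k-x_{k+1})$, inequality (8) and Lemma 4(a) yield
$$\|\nabla P(x_{k+1})\|_{a,\Delta}\le100c_0+200\sqrt{c_0}\le1/64.\qquad∎$$

### B.4 A solver based on local steps

A *descent routine* at level $\sigma$ maps every pair $(a,g)$ to a point $x$ with $\mathbb E\operatorname{gap}_P(x)\le G/16$.

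For a $\sigma$-strongly convex function $P$ and any vector $\zeta$,
$$\operatorname{gap}_{P+\langle\zeta,\cdot\rangle}(x)\le\operatorname{gap}_P(x)+\langle\zeta,x-p\rangle+\frac{\|\zeta\|^2}{2\sigma}\le2\operatorname{gap}_P(x)+\frac{\|\zeta\|^2}\sigma .\tag{9}$$

**Lemma 9.** Let $n\ge20L/\sigma$. Alternate a descent routine with $n$-sample transports $S$ times, as in Lemma 6. The final point $x$ and the total transport error $e$ satisfy
$$\mathbb Ee=0,\qquad\mathbb E\|e\|^2\le\frac{10LG}n,\qquad\mathbb E\operatorname{gap}_{P+\langle e,\cdot\rangle}(x)\le2^{-S}G .$$

*Proof.* Let $G_s=\operatorname{gap}_{P_s}(a_s)$. By (4), $\mathbb E\|\zeta_s\|^2\le5L\,\mathbb EG_s/n$. By (9),
$$\mathbb EG_{s+1}\le\big(\tfrac18+\tfrac14\big)\mathbb EG_s\le\tfrac12\mathbb EG_s .$$
The errors $\zeta_s$ are martingale differences, so their second moments add. ∎

**Lemma 10.** At every level $\sigma\ge\mu$ there is a rough solver that fails with probability at most $\delta$. Up to logarithmic factors in $M,\kappa,1/\delta$, its number of rounds is
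$$O\Big(1+\sqrt{\frac{\tau+L/B}\sigma}+\frac L{\sigma MB}\Big).\tag{10}$$

*Proof.* **Step 1: a local descent routine.** First suppose $\sigma\ge\max\{2\mu,1000(\tau+L/B)\}$. Machine 1 works on
$$\hat P(x)=\frac1N\sum_i\big[\langle g,x-a\rangle+D_{f_i^1}(x,a)\big]+\tfrac{\sigma-\mu}2\|x-a\|^2 .$$
This function is $\sigma/2$-strongly convex. The gradient of its finite-sum part at $a$ is the known vector $g$.

We use Theorem 1 of Xiao and Zhang (2014). It concerns an average of convex $L$-smooth components plus a convex regularizer, with total strong convexity $\sigma_0$. One Prox-SVRG stage of $T$ steps, with step-size $\alpha<1/(4L)$, multiplies the expected gap by at most
$$\frac1{\sigma_0\alpha(1-4L\alpha)T}+\frac{4L\alpha(T+1)}{(1-4L\alpha)T},$$
provided this number is below one. Given the initial full gradient, each step uses two component queries. With $\alpha=1/(1000L)$ and $T=2000B$, the factor is below $1/100$ and the stage takes $O(1)$ rounds.

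Assumption 2 gives
$$|\hat P(x)-P(x)|\le\tfrac\tau2\|x-a\|^2\le\frac{\operatorname{gap}_P(x)+G}{500}.$$
In particular, $|\min\hat P-P^*|\le G/500$. The output therefore satisfies
$$0.998\,\mathbb E\operatorname{gap}_P(x)\le\tfrac{1.002}{100}G+0.004G,$$
so this is a descent routine.

**Step 2: a descent routine at any level.** Run the iteration of Lemma 7 with $q=2+1000(\tau+L/B)/\sigma$. Step 1 applies at level $\sigma'=q\sigma$. Condition on the history before iteration $k$, and put $W=G+\Phi_k$.

Transport the gradient of $P$ from $a$ to $x_k$ using $n\ge20L/\sigma'$ samples, and let $\zeta$ be the error. We then know the gradient of $\phi_k+\langle\zeta,\cdot\rangle$ at $x_k$. By (4), (9) and Lemma 7,
$$\mathbb E\|\zeta\|^2\le4LW/n,\qquad\mathbb E\operatorname{gap}_{\phi_k+\langle\zeta,\cdot\rangle}(x_k)\le5W.$$

Apply Lemma 9 at level $\sigma'$, with the routine of Step 1, to obtain $x_{k+1}$. Let $e$ be the sum of all transport errors in this iteration, including $\zeta$. Let $\Gamma$ be the gap of $x_{k+1}$ for $\phi_k+\langle e,\cdot\rangle$. Then
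$$\mathbb Ee=0,\qquad\mathbb E\|e\|^2\le54LW/n,\qquad\mathbb E\Gamma\le5\cdot2^{-S}W .$$

Let $p^e$ minimize $\phi_k+\langle e,\cdot\rangle$, and let $p^0$ minimize $\phi_k$. Strong convexity gives $\|p^e-p^0\|\le\|e\|/\sigma'$ and $\|x_{k+1}-p^e\|^2\le2\Gamma/\sigma'$. By Young's inequality,
$$\tfrac\omega2\|u_k-x_{k+1}\|^2\le\tfrac{\sigma'}2\|u_k-p^e\|^2+(q-1)\Gamma .$$
The first term on the right is at most the gap of $u_k$ for $\phi_k+\langle e,\cdot\rangle$. So the bracket in (7) is at most $q\Gamma+\langle e,u_k-x_{k+1}\rangle$.

Both $u_k$ and $p^0$ are fixed by the conditioning. Hence
$$\mathbb E\langle e,u_k-x_{k+1}\rangle=\mathbb E\langle e,p^0-x_{k+1}\rangle\le\frac{3\,\mathbb E\|e\|^2}{2\sigma'}+\mathbb E\Gamma .$$
Choose $n=\lceil CL/(\theta\sigma')\rceil$ and $S=\lceil C\log q\rceil$, with $C$ large. Then
$$\mathbb E\Phi_{k+1}\le(1-\theta)\Phi_k+\tfrac\theta{100}(G+\Phi_k).$$
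Removing the conditioning gives $\mathbb E\Phi_k\le2G(1-0.99\theta)^k+G/99$. Thus $O(\sqrt q)$ iterations give a descent routine. Since $n\sqrt q=O(\sqrt q+L/\sigma)$, its cost is (10), up to logarithms.

**Step 3: a small gradient with high probability.** Put $c_1=1/256$. Apply Lemma 9 to the routine of Step 2, with $n=\lceil CL/\sigma\rceil$ and $S=\lceil C\log(2+L/\sigma)\rceil$. By smoothness,
$$\mathbb E\|\nabla P(x)\|^2\le4(L+\sigma)2^{-S}G+20LG/n\le c_1^2\sigma G/2 .$$
Run this $O(\log(1/\delta))$ times independently. By Markov's inequality, with probability at least $1-\delta/2$, some candidate has $\|\nabla P(x)\|\le c_1\sqrt{\sigma G}$.

For each candidate $x$, estimate $\nabla P(x)$ by a fresh transport from $a$, using $\lceil C(1+L/\sigma)\log(1/\delta)\rceil$ samples. A sampled difference $\xi=\nabla h(x)-\nabla h(a)$ satisfies
$$\mathbb E\|\xi\|^2\le2LD(a,x),\qquad\|\xi\|^2\le2L^2D(a,x)/\sigma .$$
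Apply (6) to linear functionals in the Euclidean unit ball, using $\mathbb EZ\le\sqrt{n\mathbb E\|\xi\|^2}$. With probability at least $1-\delta/2$, every estimate has error at most $\frac{c_1}2\sqrt{\sigma D(a,x)}$. Moreover,
$$D(a,x)\le G+\|\nabla P(x)\|\big(\|x-p\|+\|a-p\|\big)\le2G+2\|\nabla P(x)\|^2/\sigma .$$
Each error is therefore at most $c_1(\sqrt{\sigma G}+\|\nabla P(x)\|)$.

The candidate whose estimate has the smallest norm satisfies $\|\nabla P(x)\|\le4c_1\sqrt{\sigma G}$. For a $\Delta$-admissible input, Lemma 4(a,b) gives $\|\nabla P(x)\|_{a,\Delta}\le1/64$. ∎

### B.5 Counting rounds

Let $J=\lceil16/\gamma\rceil$. In this subsection, $\tilde O$ hides constants and powers of $\log(2MN\kappa)$ that depend only on $J$. Define
$$\sigma_0=\mu,\qquad\sigma_1=2\mu+\frac L{NM^2}+\frac{\bar\tau}M,\qquad q=2\max\Big\{1,\frac L{N\sigma_1}\Big\}^{1/J},$$
and $\sigma_{j+1}=q\sigma_j$ for $1\le j\le J$. Since $\bar\tau\le L/N$,
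$$q^8\le256M^\gamma,\qquad L/N\le\sigma_{J+1}\le2^{J+1}(\mu+L/N).$$

**The algorithm.** Lemma 10 supplies a rough solver at level $\sigma_{J+1}$. For $j=J,\dots,0$, apply Lemma 6 at level $\sigma_{j+1}$ and then Lemma 8 to obtain a rough solver at level $\sigma_j$. Finally, apply Lemma 6 at level $\mu$ with $\varepsilon=1/(12\kappa)$. In Lemma 6, use exact transports at levels $\sigma_0,\sigma_1$ and sampled transports at the other levels.

Given the starting point $x_0$, compute $g=\nabla F(x_0)$ by a full pass. If $g=0$, stop. Otherwise run the final solver on $(x_0,g)$.

**Correctness.** Here $P=F-F(x_0)$. By Lemma 4(a), the pair is admissible with $\Delta=8\|g\|^2/\mu$, and the output satisfies $\|\nabla F(x)\|^2\le32\kappa\varepsilon^2\|g\|^2$. Strong convexity and smoothness then give
$$F(x)-F^*\le32\kappa^2\varepsilon^2\big(F(x_0)-F^*\big)\le\tfrac14\big(F(x_0)-F^*\big).$$

The number of possible failure events is polynomial in $2MN\kappa$ and $\log(1/\delta)$. Take $\delta=(2MN\kappa)^{-C_J}$ with $C_J$ large, so that their total probability is at most $1/4$. If a load bound is exceeded, return $x_0$. Otherwise evaluate $F$ at $x$ and $x_0$, and return the better point. The expected gap is at most half the initial gap.

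**Cost.** The factors $\sqrt{\sigma_{j+1}/\sigma_j}$ in Lemma 8 telescope. So there are $\tilde O(\sqrt{\sigma_j/\mu})$ rough solver calls and Lemma 6 transports at level $\sigma_j$.

The exact transports cost
$$\tilde O\Big(\frac NB\sqrt{\frac{\sigma_1}\mu}\Big)=\tilde O\Big(\frac NB+\frac{\sqrt{\kappa N}}{MB}+\frac NB\sqrt{\frac{\bar\tau}{M\mu}}\Big)=\tilde O(\Lambda).$$

At a level $\sigma_j$ with $j\ge2$, each transport uses $\tilde O(q^8N(1+\bar\tau/\sigma_j))$ samples. These transports cost
$$\tilde O\Big(q^8\Big[\sqrt{\frac{\sigma_j}\mu}\Big(1+\frac N{MB}\Big)+\frac{N\bar\tau}{MB\sqrt{\sigma_j\mu}}\Big]\Big)=\tilde O(M^\gamma\Lambda).$$
For the first summand we used $\sqrt{\sigma_j/\mu}=\tilde O(1+\sqrt{\kappa/N})$ and $B\le N$. For the second we used $\sigma_j\ge\bar\tau/M$.

The calls to Lemma 10 cost
$$\tilde O\Big(\sqrt{\frac{\sigma_{J+1}}\mu}+\sqrt{\frac{\tau+L/B}\mu}+\frac L{MB\sqrt{\sigma_{J+1}\mu}}\Big)=\tilde O(\Lambda),$$
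by the two bounds on $\sigma_{J+1}$. This proves Theorem 1, given Lemma 5. ∎

### B.6 Proof of the concentration inequality (Lemma 5)

Let $\mathcal C=\{u:D(u,a)\le\Delta\}$, which is compact and convex. Put $\xi_j=\nabla h_j(b)-\nabla h_j(a)$ and
$$Z^\pm=\max_{u\in\mathcal C}\ \pm\sum_{j=1}^n\langle\xi_j-\mathbb E\xi_j,u-a\rangle,\qquad Z=\max\{Z^+,Z^-\}.$$
If $u\notin\mathcal C$, convexity gives $a+\frac{\Delta}{D(u,a)}(u-a)\in\mathcal C$. Hence $\|\zeta\|_{a,\Delta}\le Z/(n\Delta)$, and it suffices to bound $Z$.

**A martingale inside the level set.** Fix a sign, and let $U$ attain the corresponding maximum. Set
$$U_j=\mathbb E[U\mid h_1,\dots,h_j]\in\mathcal C,\qquad V_j=\frac{U_j+a+b}3,\qquad Q_j=V_j-V_{j-1}.$$
Independence and the martingale property give
$$\mathbb EZ^\pm=\pm\sum_j\mathbb E\langle\xi_j,U_j-U_{j-1}\rangle=\pm3(T_a-T_b),\tag{11}$$
where, for $o\in\{a,b\}$,
$$T_o=\sum_j\mathbb E\langle\nabla h_j(V_{j-1})-\nabla h_j(o),Q_j\rangle .$$

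Fix $o$, and let $o'$ be the other of the two points. Then $V_j+\frac12(V_j-o)=\frac12(U_j+o')$. By Lemma 4(c) and convexity, $D(\frac12(U_j+o'),o)\le\frac32\Delta$. The tangent inequality for $D(\cdot,o)$ at $V_j$ now gives
$$\langle\nabla H(V_j)-\nabla H(o),V_j-o\rangle\le3\Delta.\tag{12}$$
In particular, $D(V_j,o)\le3\Delta$ and $\|V_j-o\|^2\le3\Delta/\sigma$.

**Subdividing the segment from $o$ to $V_{j-1}$.** Let $\alpha=\eta/500$. Let $I$ be the least integer with $(1+\alpha)^{-I}\le\frac{\alpha\sigma}{2(L+\sigma)}$, so that $I=O(\eta^{-1}\log\frac{L+\sigma}{\sigma\eta})$. For $0\le i\le I$, put
$$t_i=(1+\alpha)^{i-I},\qquad X^i_j=o+t_i(V_j-o).$$

Fix $j$. Abbreviate $h=h_j$, $x^i=X^i_{j-1}$ and $d_i=\nabla h(x^{i+1})-\nabla h(x^i)$. Since $X_j^i=x^i+t_iQ_j$, identity (3) and $D_h\ge0$ give
$$\langle d_i,Q_j\rangle\le\frac{D_h(X^i_j,x^i)+D_h(x^i,x^{i+1})}{t_i},$$
$$-\langle d_i,Q_j\rangle\le\frac{D_h(X^{i+1}_j,x^{i+1})+D_h(x^{i+1},x^i)}{t_{i+1}} .$$
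We also have
$$D_h(x^i,x^{i+1})+D_h(x^{i+1},x^i)=\alpha t_i\langle d_i,V_{j-1}-o\rangle .$$
Sum over $i<I$, and use $\langle\nabla h(x^0)-\nabla h(o),V_{j-1}-o\rangle\ge0$. This gives
$$|\langle\nabla h(V_{j-1})-\nabla h(x^0),Q_j\rangle|\le\sum_{i=0}^I\frac{D_h(X^i_j,X^i_{j-1})}{t_i}+\alpha\langle\nabla h(V_{j-1})-\nabla h(o),V_{j-1}-o\rangle.\tag{13}$$

**Summing over the samples.** The sample $h_j$ is independent of $V_{j-1}$. By (5) and (12), the last term of (13) has expectation at most $3\alpha\Delta$.

For the other terms, use the pointwise bound $D_h\le\rho D$. For each $i$, the sequence $(X_j^i)_j$ is a martingale, so its divergences telescope:
$$\sum_j\mathbb ED(X^i_j,X^i_{j-1})=\mathbb ED(X_n^i,o)-D(X_0^i,o)\le t_i\,\mathbb ED(V_n,o)\le3t_i\Delta .$$
The remaining piece of the segment satisfies
$$|\langle\nabla h(x^0)-\nabla h(o),Q_j\rangle|\le Lt_0\|V_{j-1}-o\|\,\|Q_j\|\le6Lt_0\Delta/\sigma\le3\alpha\Delta .$$
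Altogether, $|T_o|\le3\Delta\big(\rho(I+1)+2\alpha n\big)$.

The assumed sample size ensures $\rho(I+1)\le\alpha n$. Since $Z^\pm\ge0$, equation (11) gives
$$\mathbb EZ\le\mathbb EZ^++\mathbb EZ^-\le108\,\alpha n\Delta\le\eta n\Delta/4 .$$

**A high-probability bound.** For $u\in\mathcal C$, identity (3) gives
$$|\langle\xi_j,u-a\rangle|\le D_{h_j}(u,a)+D_{h_j}(a,b)+D_{h_j}(u,b).$$
By (5) and Lemma 4(c), the right side is at most $4\rho\Delta$ and has mean at most $4\Delta$. We may therefore apply (6) with $v_0=16\rho\Delta^2$ and $b_0=8\rho\Delta$. With probability at least $1-\delta$,
$$\frac Z{n\Delta}\le\frac\eta2+C\Big(\sqrt{\frac{\rho\log(1/\delta)}n}+\frac{\rho\log(1/\delta)}n\Big)\le\eta.\qquad∎$$

## C Proof of the lower bound (Theorem 2)

### C.1 One local pass is necessary

Take $d=1$ and $x_0=0$. Draw $v$ uniformly from $\{-1,1\}$, and draw independent standard Gaussians $g_i^m$. For a large number $W$, define
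$$f_i^m(x)=\tfrac\mu2x^2-\mu b_i^mx,\qquad b_i^m=v+W\Big(g_i^m-\frac1N\sum_lg_l^m\Big).$$
Assumptions 1–3 hold with $\tau=\lambda=0$. The relative gap of a point $x$ is $(x-v)^2$.

Suppose $BR<N$. Each machine then sees at most $N-1$ of its coefficients. By exchangeability, we may assume that its new coefficients are revealed in the order $b_1^m,b_2^m,\dots$, whichever indices it requests.

Given $v$, the first $N-1$ coefficients of all machines form a Gaussian vector with mean $v\mathbf 1$ and a nonsingular covariance proportional to $W^2$. The total variation distance between the two laws tends to zero as $W\to\infty$. Since $(x-1)^2+(x+1)^2\ge2$, we get $\mathbb E(\hat x-v)^2\ge1-o(1)>1/2$. Thus
$$R^*\ge N/B.\tag{14}$$

### C.2 A chain with assigned links

Fix $0<\beta\le L/16$ and an integer $b\in[MN]$. Put $w=\beta b/(MN)$, and suppose $w\ge576\mu$. Define
$$k=\lfloor\sqrt{w/\mu}\rfloor,\qquad h=\lfloor k/24\rfloor\ge1,\qquad\epsilon_0=\frac1{4k}.$$
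Let $\psi(0)=0$ and $\psi'(t)=\min\{1,(t-\epsilon_0)_+\}$. This function is convex, nondecreasing, 1-smooth and 1-Lipschitz. It equals $\frac12(t-\epsilon_0)_+^2$ for $t\le1$.

Draw uniformly random orthonormal vectors $u_1,\dots,u_k\in\mathbb R^d$. Put $s_0(x)=1$ and $s_j(x)=\langle u_j,x\rangle$. *Link $j$* is the function
$$\ell_j(x)=\psi\big(s_{j-1}(x)-s_j(x)\big).$$
It has an *owner set* $O_j\subseteq[M]\times[N]$ of size $b$, chosen independently of the vectors.

Fix a smooth radial cutoff $\chi$ with values in $[0,1]$, equal to one on the unit ball and to zero outside the ball of radius two. For a large radius $r$, set
$$f_i^m(x)=\mu\|x\|^2+\beta\chi(x/r)\sum_{j:(m,i)\in O_j}\ell_j(x).$$
Then $F(x)=\mu\|x\|^2+w\chi(x/r)\sum_j\ell_j(x)$.

**Regularity.** If $|a_j|\le A$ for all $j$, then $f=\sum_ja_j\ell_j$ is $4A$-smooth and $2kA$-Lipschitz, and $|f(0)|\le A$. Almost everywhere, the Hessian of $\chi(x/r)f(x)$ differs from $\chi(x/r)\nabla^2f(x)$ by $O(kA/r)$ in operator norm.

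For large $r$, every component is therefore $\mu$-strongly convex and $(3\mu+4\beta)$-smooth, and $3\mu+4\beta\le L$. The component-wise heterogeneity is at most $5\beta$. If each owner set contains at most $b'$ components of any one machine, the objective-wise heterogeneity is at most $5\beta b'/N$.

**Points that are far from optimal.** Evaluating $F$ at $\sum_j(1-j/k)u_j$ gives
$$F^*\le\mu k+\frac w{2k}\le\frac{3w}{2k}.$$
If $\|x\|\le r$ and $s_h(x)\le\epsilon_0/4$, Jensen's inequality on the first $h$ links gives
$$F(x)\ge wh\,\psi\Big(\frac3{4h}\Big)\ge\frac w{8h}\ge\frac{3w}k .$$
For large $r$, the bound $F(x)\ge3w/k$ also holds whenever $\|x\|>r$. Since $F(0)-F^*\le w/2$, in both cases
$$F(x)-F^*\ge\frac3k\big(F(0)-F^*\big).\tag{15}$$

### C.3 Bounding the progress of an arbitrary algorithm

Fix an $R$-round algorithm started at zero. We define an *ideal execution* in which every machine has a counter, initially zero.

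- When machine $m$ has counter $t<k$ and queries an index $i$ with $(m,i)\in O_{t+1}$, its counter becomes $t+1$.
- Each reply is computed after deleting all links whose index exceeds the updated counter.
- At the end of a round, all counters are set to their maximum.

The *$t$-capped execution* is defined in the same way, except that counters cannot exceed $t$. It depends only on the seed, $O_1,\dots,O_t$ and $u_1,\dots,u_t$.

A *slot* specifies a round, a machine, and a position within the round. By induction over the order in which information is available, an ideal query made with counter at most $t$ equals the query in the same slot of the $t$-capped execution. The same holds for the output if the final counter is at most $t$.

**Lemma 11.** Suppose that, for every $R$-round algorithm, the ideal counter reaches $h$ with probability at most $1/2$. Then $R^*\lceil\log_2(2k)\rceil>R$.

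*Proof.* Let $x$ be a query or the output of the $t$-capped execution, and let $j>t$. Given the variables that determine this execution, $u_j$ is uniform on the unit sphere of a $(d-t)$-dimensional subspace. Chebyshev's inequality gives
$$\mathbb P\big(\|x\|\le2r,\ |s_j(x)|>\epsilon_0/4\big)\le\frac{64r^2}{\epsilon_0^2(d-k)} .$$
There are at most $k^2(MBR+1)$ such events. For large $d$, with probability at least $3/4$ none occurs.

On this event, every ideal reply is the true reply. To see this, consider a query made with counter $t$. If its norm exceeds $2r$, the cutoff removes all links. Otherwise every link with index at least $t+2$ vanishes near the query point, and link $t+1$ is included whenever the queried component owns it. The true and ideal executions therefore coincide.

Hence (15) holds at the output with probability at least $1/4$, and the expected relative gap is at least $3/(4k)$. On the other hand, $\lceil\log_2(2k)\rceil$ runs of an $R^*$-round algorithm give expected relative gap at most $1/(2k)$ on every instance. These runs must use more than $R$ rounds. ∎

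**Lemma 12.** Suppose the owner sets are independent and $\mathbb P((m,i)\in O_j)\le\pi$ for all $m,i,j$. Then the ideal counter reaches $h$ with probability at most
$$\Big(\frac{eBR\pi}h\Big)^hM^{\min\{h,R\}} .$$

*Proof.* If the counter reaches $h$, trace its increments backwards. This gives slots $z_1,\dots,z_h$ at strictly increasing times in $[BR]$, where slot $z_j$ raises a counter from $j-1$ to $j$. Those slots that lie in the same round belong to the same machine. There are at most $\binom{BR}hM^{\min\{h,R\}}$ such sequences.

Fix one sequence, and condition on the seed and all the vectors $u_j$. Let $A_j$ be the event that the component queried in slot $z_j$ of the $(j-1)$-capped execution belongs to $O_j$. This event is determined by $O_1,\dots,O_j$. Its conditional probability given $O_1,\dots,O_{j-1}$ is at most $\pi$.

The sequence can occur only on $\bigcap_jA_j$, which has probability at most $\pi^h$. A union bound and $\binom{BR}h\le(eBR/h)^h$ finish the proof. ∎

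### C.4 Four assignments of the links

In each case below, first suppose $w\ge576\mu$, so that $h\asymp\sqrt{w/\mu}$. Random owner sets are drawn independently.

**Links alternate between two groups of machines.** Choose two disjoint groups of $\lfloor M/2\rfloor$ machines. All components of the first group own the odd links, and all components of the second group own the even links. Take $\beta=\tau/16$. Both heterogeneity assumptions hold, and $w\ge\tau/48$.

No machine owns consecutive links, so the counter rises by at most one per round. Lemma 11 applies whenever $R<h$. It gives
$$R^*\gtrsim\frac1{\log(2\kappa)}\sqrt{\frac\tau\mu}.$$

**Each link has one private owner.** Let $O_j$ consist of one uniformly random pair $(m,i)$. Take $\beta=N\bar\tau/16$. Then $5\beta\le\lambda$, $\ 5\beta/N\le\tau$, and $w=\bar\tau/(16M)$.

Here $\pi=1/(MN)$. The bound in Lemma 12 is at most $1/2$ when $R\le hN/(2eB)$. Thus
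$$R^*\gtrsim\frac1{\log(2\kappa)}\cdot\frac NB\sqrt{\frac{\bar\tau}{M\mu}} .$$

**Each link belongs to one shared component.** Let $O_j=[M]\times\{i_j\}$, with $i_j$ uniform in $[N]$. Take $\beta=L/16$. All machines have the same components, and $w=L/(16N)$.

Here $\pi=1/N$. The bound in Lemma 12 is at most $1/2$ when $R\le hN/(2eMB)$. Thus
$$R^*\gtrsim\frac1{\log(2\kappa)}\cdot\frac{\sqrt{\kappa N}}{MB}.$$

**Each link belongs to a $1/B$ fraction of the shared components.** Let $O_j=[M]\times I_j$, where $I_j$ is a uniformly random subset of $[N]$ of size $\lfloor N/B\rfloor$. Take $\beta=L/16$. Again all machines have the same components, and $w\ge L/(32B)$.

Here $\pi\le1/B$. If $R\le h/(4e\log_2M)$, the bound in Lemma 12 is at most $4^{-h}2^h\le1/2$. Thus
$$R^*\gtrsim\frac1{\log(2\kappa)\log(2M)}\sqrt{\frac\kappa B}.$$

If $w<576\mu$ in any of the four cases, including $w=0$, the corresponding term of (1) is $O(N/B)$ and is covered by (14). Taking the largest of the five bounds proves Theorem 2. ∎
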